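# Stochastic approximation of analytic Lyapunov systems: the critical step exponent is 3/4

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the process $X_{n+1}=X_n-\varepsilon_nH(X_n,V_n)$ in $\mathbb R^d$ when the mean of $H$ is the gradient of a real analytic function $F$. The inputs are i.i.d., $H$ has locally uniform $C^2$ bounds, $X_1$ has a density and the updates are nonsingular. The critical points of $F$ may be arbitrarily degenerate, and the noise need not excite any direction.

For $\varepsilon_n=n^{-\gamma}$ with $3/4<\gamma\le1$ we show that almost every bounded orbit is asymptotic to a Lebesgue–typical solution of $\dot x=-\nabla F(x)$. Hence the process avoids every set of critical points whose basin is null. If the updates are onto and the initial density is positive, these are the only sets it avoids. This equivalence fails for every $1/2<\gamma\le3/4$.

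The main tool is a deterministic theorem: a bounded approximate solution of a polynomial gradient system can be approximated by a curve with coordinates in a Hardy field. In particular, bounded trajectories of polynomial gradient flows do not oscillate across semialgebraic sets.

## List of symbols

| | |
|---|---|
| $t_n$ | $\varepsilon_1+\dots+\varepsilon_{n-1}$ |
| $\Phi_t$ | flow of $\dot x=-\nabla F(x)$ |
| $\mathrm{Bas}(E)$ | set of $y$ for which $\Phi_t(y)$ converges to a point of $E$ |
| $K$, $I$ | the Hardy field of section 2, and its elements integrable at $+\infty$ |
| $f^\dagger$ | $f'/f$ |
| $f\preceq g$ | $\lvert f\rvert\le C\lvert g\rvert$ for some real $C$ |
| $f\prec g$ | the same inequality for every real $C>0$ |
| $f\asymp g$, $f\sim g$ | $f\preceq g\preceq f$, respectively $f-g\prec g$ |

## 0 – Introduction

Let $\ell$ be a convex analytic function and put $F(w_1,w_2,w_3)=\ell(w_1w_2w_3)$, where the three vectors are multiplied coordinatewise. The origin is a critical point with zero Hessian, and in general it is not a minimum. The gradient flow preserves the differences $w_i^2-w_j^2$, so for almost every initial point at most one factor can vanish in each coordinate. At such points the product map is a submersion. Thus almost every bounded flow line converges to a global minimizer. Noise destroys the conserved quantities, and one would like to know if the conclusion survives.

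A general principle of this kind is formulated in [M, chapter 1, theorem 1.4]: whatever almost every flow line converges to, a randomly initialized stochastic approximation converges to as well. It is stated there for all steps in $l_2\setminus l_1$. The argument, however, treats an integral along the interpolated process as an exact solution of the O.D.E. on the whole half line, and this step is not justified.

Most known results concern critical points with a negative eigenvalue. These are avoided if the noise excites the unstable directions ([P], [BD], [RT]). They are also avoided if the initial point is random, both by deterministic methods ([LP]) and by stochastic ones ([QMMZ]). Without a negative eigenvalue the answer depends on the steps. In dimension one it was found by Karatapanis ([Ka]), whose threshold for a cubic singularity is $\gamma=3/4$. For analytic $F$, convergence of bounded orbits to *some* critical point is due to Tadić ([T]). The shadowing theorems in [B] require errors which are exponentially small in $t_n$, that is, steps of order at most $1/n$.

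We prove the principle for every analytic $F$, in every dimension, when $\gamma>3/4$, and we prove its converse. Thus no analytic singularity needs faster steps than the one dimensional cubic.

The difficulty is that for $\gamma<1$ the errors decay like a power of $t$, while near a degenerate critical point the flow may separate solutions much faster, for example by a factor $e^{\sqrt t}$. If a direction were alternately contracted and expanded infinitely many times, the process might follow no flow line at all. We must therefore show that the eigenvalues of the Hessian do not oscillate along a noisy orbit. For exact solutions this is an instance of the finiteness conjecture, discussed by Kurdyka, Mostowski and Parusiński in their proof of Thom's gradient conjecture ([KMP]). Theorem 1.3 is the perturbed statement we need. To our knowledge theorems 1.1 and 1.3 are new.

The results are stated in section 1. Sections 2–5 contain the proof of the deterministic theorem, section 6 applies it to the process, and section 7 shows that the exponent is sharp.

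## 1 – The process and the main results

Consider
$$X_{n+1}=X_n-\varepsilon_nH(X_n,V_n),\qquad X_n\in\mathbb R^d. \tag{1.1}$$

**A1.** *The $V_n$ are i.i.d. and independent of $X_1$. The map $H$ is measurable and $C^2$ in $x$. It is bounded on bounded sets together with its first two derivatives, uniformly in $v$. Also, $\mathbb EH(x,V)=\nabla F(x)$ where $F$ is real analytic.*

**A2.** *$\varepsilon_n>0$, $t_n\to\infty$ and $\varepsilon_n=O(t_n^{-3-\eta})$ for some $\eta>0$.*

**A3.** *$X_1$ has a density. For every $n$ and almost every $v$, preimages of null sets under $x\mapsto x-\varepsilon_nH(x,v)$ are null.*

**A4.** *The density of $X_1$ is positive almost everywhere, and the maps in A3 are onto.*

For $\varepsilon_n=n^{-\gamma}$, A2 means exactly that $3/4<\gamma\le1$.

**Theorem 1.1.** *Assume A1–A3.*

a. *Let $Z\subset\mathbb R^d$ be a null set. Almost surely on the event that $(X_n)$ is bounded, $X_n$ converges and there are $y\notin Z$ and $N$ such that*
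$$|X_n-\Phi_{t_n-t_N}(y)|=O(1/t_n).$$

b. *If $E$ is a Borel set and $\mathrm{Bas}(E)$ is null, then $\mathbb P(\lim X_n\in E)=0$.*

c. *If A4 holds too and $\mathrm{Bas}(E)$ has positive measure, then $\mathbb P(\lim X_n\in E)>0$.*

**Theorem 1.2.** *Let $\varepsilon_n=n^{-\gamma}$, $1/2<\gamma\le1$. The equivalence*
$$\mathbb P(\lim X_n\in E)>0\iff \mathrm{Bas}(E)\text{ has positive measure}$$
*holds for all Borel sets $E$ and all systems satisfying A1, A3 and A4 if and only if $\gamma>3/4$.*

A Hardy field is a field of germs at $+\infty$ of real functions which is closed under differentiation. Its elements are eventually monotone. The Hardy field $K$ below is defined in section 2 and contains all real powers of $t$.

**Theorem 1.3.** *Let $F$ be a polynomial, and let $\delta,a\in K$ be positive with $a$ integrable. If $x(t)$ is bounded, locally Lipschitz and*
$$|x'(t)+\nabla F(x(t))|\le\delta(t)a(t)\quad\text{for almost every large }t, \tag{1.2}$$
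*then there is a $c\in K^d$ such that $|x(t)-c(t)|=O(\delta(t))$.*

**Corollary 1.4.** *Let $x(t)$, $t\ge0$, be a bounded trajectory of a polynomial gradient flow. The set of times it spends in any given semialgebraic set is a finite union of points and intervals.*

The idea behind theorem 1.3 is that a gradient system remains a gradient system in any frame which is translated and dilated in time. We show that in a frame taken from $K$ a bounded solution has finite length, so we may move the frame to its limit and magnify again. This procedure could fail in two ways: there may be no correct scale of magnification, or the successive frames may have no common center. These possibilities are excluded in sections 4 and 5.

## 2 – Hardy fields

Fix a Hardy field $K$ which is maximal among those whose elements satisfy algebraic differential equations over $\mathbb R$. It has no proper differentially algebraic Hardy field extension. By the main theorem of [ADH2], such a field contains $\mathbb R$ and is Liouville closed, $\omega$–free and newtonian. We need only the following three facts.

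**K1.** *$K$ contains $\mathbb R(t)$, is real closed, and is closed under integration, $\exp$ and logarithms of positive elements.*

**K2** ([ADH1], theorem 16.0.3). *Let $L\supset K$ be an ordered differential field extension of finite transcendence degree whose constants are $\mathbb R$. If $f>\mathbb R$ implies $f'>0$ in $L$, then $L=K$.*

**K3** ([R]). *If $f,g\in K$ and $f\to\infty$, then $g$ is smaller than some iterated exponential of $f$.*

For $f\in K$, $f\preceq1$ implies $f'\in I$. If $f\ne0$, then $f^\dagger\in I$ if and only if $f\asymp1$. Elements of $I$ are $o(1/t)$. From here on $a$ denotes a positive element of $I$ and $C$ a real constant, and both may increase from line to line.

We use the standard facts on semialgebraic sets over real closed fields ([BCR]). A set or function which is semialgebraic over $K$ defines a real one for each large $t$. By quantifier elimination, a first order statement is true in $K$ if and only if it is true for all large $t$. Thus **an inequality holds at all real points at late times as soon as it holds at all points with coordinates in $K$**.

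We write $\partial_tf$ for the derivative of $f$ through its parameters. By cell decomposition, with the parameters as the first variables, $f$ is jointly $C^3$ in $t$ and its arguments outside a semialgebraic set of lower dimension, and $\partial_tf$ is again semialgebraic. We often use the following remark:

$$\text{a semialgebraic subset of a proper convex subgroup }J\text{ is bounded by an element of }J. \tag{2.1}$$

Indeed, the absolute values of its elements have a supremum, and one of them is at least half of it. Examples of $J$ are $I$, $\{f\preceq1\}$ and $\{f\prec1\}$.

The next lemma is standard.

**Lemma 2.1.** *Let $E\supset\mathbb R$ be real closed. Let $r>0$ belong to an ordered extension, with $r\not\asymp h$ for all $h\in E$. Let $E_1$ be the real closure of $E(r)$ and $D=r\,d/dr$.*

a. *Every nonzero $f\in E_1$ satisfies $f\sim hr^q$ with $h\in E$ and a unique $q\in\mathbb Q$, called its exponent. Moreover, $Df-qf\prec f$.*

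b. *Every $f\in E_1$ is $f_0+f_1$, where $f_0\in E$ and $f_1$ is either zero or has a nonzero exponent.*

**Proof:** The terms of a polynomial in $r$ have different orders of magnitude. Passing to a real closure only adds roots of the existing orders. This gives the form $hr^q$.

If $g\preceq1$ then $Dg\prec1$. Otherwise, for some real $c>0$, the inequalities $|g|\le C$ and $\pm Dg\ge c$ would hold on an interval of $E$ whose endpoints have an infinite ratio, contradicting the mean value theorem. Apply this to $g=f/(hr^q)$.

If (b) fails then $f\notin E$ and every $f-f_0$ has exponent $0$. Factoring polynomials over $E$, every nonzero element of $E(f)$ has exponent $0$. This is impossible, since $r$ is algebraic over $E(f)$. $\diamond$

## 3 – Finite length in a moving frame

We begin with the talweg construction of Kurdyka ([K]). A time dependent relative, for sweeping processes, appears in [DD]. Let $Y$ be the closed unit ball or the unit sphere. In the second case $\nabla$ is the tangential gradient.

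**Lemma 3.1.** *Let $E\supset\mathbb R$ be real closed and $g\in E[y]$. There are a finite set $\Xi\subset E$ and a continuous nondecreasing semialgebraic $\varphi:E\to[0,C]$ such that for $y\in Y$,*
$$\mathrm{dist}(g(y),\Xi)\le C|\nabla g(y)|,\qquad \varphi'(g(y))\,|\nabla g(y)|\ge1\ \text{ if }g(y)\notin\Xi. \tag{3.1}$$

**Proof:** For $s\in g(Y)$ select semialgebraically a point $\Gamma(s)$ which minimizes $|\nabla g|$ on $\{g=s\}$. Choose $\Xi$ so that it contains the boundary of $g(Y)$ and cuts $g(Y)$ into intervals on which every $\Gamma_j'$ is continuous, monotone and of constant sign.

Differentiating $g(\Gamma(s))=s$ gives $|\nabla g|\sum_j|\Gamma_j'(s)|\ge1$ on the level $s$. Let $\varphi'=\sum_j|\Gamma_j'|$ on these intervals and $\varphi'=0$ outside $g(Y)$. Since $|\Gamma_j|\le1$, $\varphi$ is bounded and $|\Gamma_j'(s)|\,\mathrm{dist}(s,\Xi)\le2$. $\diamond$

When the field is $E_1$ of lemma 2.1, let $D$ act on the coefficients of $g$. The chain rule and the bound $Df\preceq f$ give, for $\xi\in E_1$ and $y\in Y$,
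$$|D(g-\xi)(y)|\le C\big(|g(y)-\xi|+|\nabla g(y)|\big). \tag{3.2}$$

We need a length estimate in which $g$ also depends on a radius $r$. Let $P_-<P_+$ be a partition of the positive elements of $K$ into nonempty sets which are closed under multiplication by positive reals. Let $K_1$ be the field of lemma 2.1 for $P_-<r<P_+$.

A *zone* is an interval $[\rho_-,\rho_+]$ with $\rho_\pm\in P_\pm$. Elements of $K_1$ are germs of semialgebraic functions of $r$, and a statement which is true in $K_1$ holds on some zone.

A *small monomial* is $\omega=(r/\rho)^q$ with $q>0,\ \rho\in P_+$ or $q<0,\ \rho\in P_-$. A *gauge* is a finite sum
$$\Lambda(\sigma)=a+\sum_j\omega_j\,|\sigma-\rho_j^\dagger|,$$
where the $\omega_j=(r/\rho_j)^{q_j}$ are small monomials. By shrinking the zone, $\sum\omega_j$ can be made less than any given positive real.

The next two statements include the case in which there is no variable $r$. Then $D=0$ and gauges are just elements of $I$.

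**Lemma 3.2.** *Let $S$ be a semialgebraic set of pairs $(r,y)$, with $y$ in $Y$ or in $[0,C]$. Let $f$ be semialgebraic, jointly $C^1$ in $(t,r,y)$ near $S$, and $|f|\le C$ on $S$. There are a gauge and a zone such that on $S$, for all large $t$ and all $\sigma\in\mathbb R$,*
$$|\partial_tf+\sigma Df|\le\Lambda(\sigma)(1+|\nabla f|).$$
*If $f=0$ on $S$, the term $1$ may be omitted.*

**Proof:** For $y$ with coordinates in $K_1$, $(Df)(y)=D(f(y))-\langle\nabla f,Dy\rangle$. By lemma 2.1, $D$ of a bounded element is dominated by a small monomial. Apply this at a point where $|Df|/(1+|\nabla f|)$ is at least half its supremum. We get $|Df|\le\omega(1+|\nabla f|)$ on a zone, for a single small monomial $\omega=(r/\rho)^q$.

Now let $(r,y)\in S$ have coordinates in $K$, with $r$ in the zone. The germs $f(r,y)$, $y$ and $\omega(r)$ are bounded, so their derivatives are in $I$. These derivatives are
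$$\partial_tf+r^\dagger Df+\langle\nabla f,y'\rangle,\qquad y',\qquad q\omega\,(r^\dagger-\rho^\dagger).$$
Hence $(\partial_tf+\rho^\dagger Df)/(1+|\nabla f|)\in I$, and by (2.1) it is bounded by a single $a$. Take $\Lambda=a+\omega|\sigma-\rho^\dagger|$.

If $f=0$ on $S$, the terms $D(f(y))$ and $f(r,y)'$ vanish and the same proof gives the last claim. $\diamond$

**Proposition 3.3.** *Let $g\in K_1[y]$, let $\Xi=\{\xi_i\}$ be as in lemma 3.1, and let $\sigma_i\in K_1$. Consider a locally Lipschitz motion $r(t)>0$, $y(t)\in Y$, with $\sigma=r'/r$, for which*
$$|y'+\nabla g|\le a,\qquad |\sigma-\sigma_i|\le C|\nabla g|+a\quad\text{when }\xi_i\text{ is nearest to }g.$$
*There are a bounded function $\Psi(t,r,y)$, a gauge and a zone with the following property. On late time intervals spent in the zone, $\Psi$ is locally Lipschitz along the motion and almost everywhere*
$$\frac{d\Psi}{dt}\le-\frac14|\nabla g|+\Lambda(\sigma). \tag{3.3}$$

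**Proof:** Put $U=\varphi\circ g$. Off the levels in $\Xi$ we have $|\nabla U|\ge1$. Hence lemma 3.2 gives $|\partial_tU+\sigma DU|\le\Lambda_0(\sigma)|\nabla U|$ off finitely many levels, and we may take $\Lambda_0\ge a$. Set $A_i=\Lambda_0(\sigma_i)\in K_1$. On a small zone, when $\xi_i$ is nearest to $g$,
$$\Lambda_0(\sigma)\le2A_i+\tfrac12|\nabla g|,\qquad A_i\le2\Lambda_0(\sigma)+\tfrac1{100}|\nabla g|.$$
Therefore
$$\frac{dU}{dt}\le-|\nabla U|\big(\tfrac12|\nabla g|-3A_i\big).$$

The right side may be very large when $|\nabla g|<6A_i$, so we truncate the slope of $\varphi$. Let $\psi$ be continuous, with $\psi(-\infty)=0$ and $\psi'(s)=\min(\varphi'(s),1/A_i)$ when $\xi_i$ is nearest to $s$. It is semialgebraic, and $\psi=W\circ\varphi$ with $W$ bounded and $0\le W'\le1$. By lemma 3.2, $|\partial_tW+\sigma DW|\le\Lambda_1(\sigma)$.

Put $\Psi=\psi\circ g$ and $\chi=\min(|\nabla U|,|\nabla g|/A_i)$. Off finitely many exceptional levels,
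$$\frac{d\Psi}{dt}\le-\chi\big(\tfrac12|\nabla g|-3A_i\big)+\Lambda_1(\sigma).$$
If $|\nabla g|\ge6A_i$ then $\chi\ge1$, and otherwise $\chi\le6$. In both cases the right side is at most $-\frac12|\nabla g|+21A_i+\Lambda_1(\sigma)$, which gives (3.3).

Since $\psi'\le1/a$ and $\chi\le|\nabla g|/a$, the same estimates bound the partial derivatives of $\psi$ locally for $s\in g(Y)$. Thus $\Psi$ is locally Lipschitz.

Finally, let $s\in K_1$ be an exceptional level. At almost every time at which $g=s$, the derivative of $g-s$ along the motion is zero. By the last claim of lemma 3.2, $|\nabla g|$ is then at most a gauge. Also $d\Psi/dt$ equals the derivative of the bounded function $\psi(s)$ of $(t,r)$, which is at most a gauge. Thus (3.3) holds after enlarging $\Lambda$. $\diamond$

Until the end of section 5, $F$, $x$ and $\delta$ are as in theorem 1.3.

**Corollary 3.4.** *Let $c\in K^d$ and $0<\rho\in K$, with $\rho\succeq\delta$ and $|x-c|=O(\rho)$. Then $(x-c)/\rho$ converges. Moreover, there is a $\tilde c\in K^d$ with $|\tilde c-c|\preceq\rho$ and $|\tilde c'+\nabla F(\tilde c)|\in\rho I$.*

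**Proof:** Multiplying $\rho$ by a constant, we may assume that $y=(x-c)/\rho$ stays inside the unit ball. It satisfies $|y'+\nabla g|\le a$, where
$$g(y)=\rho^{-2}F(c+\rho y)+\rho^{-1}\langle c',y\rangle+\tfrac12\rho^\dagger|y|^2.$$
By proposition 3.3 without $r$, $\int^\infty|\nabla g(y)|\,dt<\infty$. Hence $y$ converges.

It follows also that $\min_Y|\nabla g|$, which is an element of $K$, is integrable. If the minimum is attained at $y_0\in K^d$, take $\tilde c=c+\rho y_0$. Then $\tilde c'+\nabla F(\tilde c)=\rho(y_0'+\nabla g(y_0))$. $\diamond$

## 4 – Existence of a scale

**Proposition 4.1.** *Let $c\in K^d$ and $r(t)=|x(t)-c(t)|$. If $r$ is not $O(\delta)$, there is a $\rho\in K$ with $0<\limsup r/\rho<\infty$.*

Assume the contrary. Then the positive elements of $K$ are partitioned into
$$P_+=\{\rho:\ r=o(\rho)\},\qquad P_-=\{\rho:\ \limsup r/\rho=\infty\}.$$
Here $\delta\in P_-$, and $P_+\ne\emptyset$ because $x$ is bounded. We use the field $K_1$ of this partition. As in [KMP], we compare the radial speed with the level of the potential. First we show that no radial speed from $K_1$ matches the partition.

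**Lemma 4.2.** *Every $\sigma\in K_1$ satisfies $\sigma\le\rho^\dagger$ for some $\rho\in P_-$, or $\sigma\ge\rho^\dagger$ for some $\rho\in P_+$.*

**Proof:** Every element of $K$ has the form $\rho^\dagger$. If the claim fails, then $\sigma\notin K$ and
$$\rho\in P_-\iff\rho^\dagger<\sigma.$$
By lemma 2.1, $\sigma-\rho_0^\dagger\sim hr^q$ for some $\rho_0\in K$ and $q\ne0$. Replacing $(r,\sigma)$ by $((r/\rho_0)^{\pm1},\pm(\sigma-\rho_0^\dagger))$, we may assume that $1\in P_-$ and $\sigma\sim hr^q$. Then $h>0$.

Suppose $q<0$. Take a primitive $h_1\ge1$ of $h$ and put $\rho=h_1^{1/|q|}$, so that $\rho^\dagger\asymp h\rho^q$. If $\rho\in P_-$ then $\sigma\prec\rho^\dagger$, and if $\rho\in P_+$ then $\sigma\succ\rho^\dagger$. Both are impossible.

Suppose $q>0$. Then $P_-$ contains an unbounded element. Indeed, if $h\notin I$, take $\exp\int h$. If $h\in I$, put $\lambda=(\int_t^\infty h)^{-1/2}$. Then $h\lambda\in I$, hence $h\lambda<\sigma$ and $\lambda^{1/q}\in P_-$.

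Since $\sigma\not\asymp f$ for all $f\in K$, $0<f<\sigma$ implies $2f<\sigma$. So $P_-$ is closed under products and positive powers. Let $\rho\in P_-$ be unbounded. From $\rho^\dagger<\sigma$ we get $\rho^\dagger/h\in P_-$. Therefore
$$\rho'=h\cdot\rho\,(\rho^\dagger/h)\prec hr^q,$$
which means that $e^\rho\in P_-$. By K3, $P_+$ is empty, a contradiction. $\diamond$

**Proof of Proposition 4.1:** Put $z=x-c=ry$ and
$$G(z)=F(c+z)+\langle c',z\rangle,\qquad g(r,y)=G(ry)/r^2,\quad |y|=1.$$
We consider only zones above $\delta$. There, with $\sigma=r'/r$,
$$|y'+\nabla g|\le a,\qquad |\sigma+2g+Dg|\le a.$$
Let $\xi_1<\dots<\xi_m$ be the points of $\Xi\subset K_1$, and set $\sigma_i=-2\xi_i-D\xi_i$. By (3.1) and (3.2),
$$|\sigma-\sigma_i|\le C|\nabla g|+a\qquad\text{whenever }|g-\xi_i|\le2\,\mathrm{dist}(g,\Xi). \tag{4.1}$$
Write $\kappa_\pm=\rho_\pm^\dagger$, and note that $\kappa_+-\kappa_-$ is positive and not integrable. By lemma 4.2 each index is of one of two kinds, on all small zones. It is *inward* if $\sigma_i\le\kappa_-+a$, and *outward* if $\sigma_i\ge\kappa_+-a$.

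*Step 1: eventually only one kind is used.* Let $i$ and $i+1$ be of different kinds. Put
$$\Delta=\xi_{i+1}-\xi_i,\qquad V=(g-\xi_i)/\Delta.$$
We have $|\sigma_i-\sigma_{i+1}|\le C\Delta$. For $r\in K$ in the zone, $r^\dagger$ lies between $\kappa_-$ and $\kappa_+$ up to an element of $I$. It follows that $\Delta(r)\notin I$, and that $|\sigma_i(r)-r^\dagger|\le C\Delta(r)$ up to an element of $I$.

For every small monomial $\omega(r)(r^\dagger-\rho^\dagger)\in I$. Hence, for any gauge, $\Lambda(\sigma_i)/\Delta$ is as small as we wish on a small zone.

When $1/3\le V\le2/3$ we have $\Delta\le C|\nabla g|$. By (4.1), $\Lambda(\sigma)/|\nabla g|$ is small as well. Lemma 3.2 now gives
$$\frac{dV}{dt}\le-\frac{|\nabla g|^2}{\Delta}+\Lambda(\sigma)\Big(1+\frac{|\nabla g|}{\Delta}\Big)\le0 .$$

Fix a zone on which this holds for all such $i$, on which (3.3) holds, and on which the monomials in (3.3) are sufficiently small. We extend $V$ to the inner region $r\le\rho_-$. There $w=z/\rho_-$ satisfies $|w'+\nabla g_-|\le a$, where
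$$g_-(w)=G(\rho_-w)/\rho_-^2+\tfrac12\kappa_-(|w|^2-1).$$
Define $V=(g_--\xi_i(\rho_-))/\Delta(\rho_-)$. The two definitions agree for $r=\rho_-$. By lemma 3.2 without $r$, and since $\Delta(\rho_-)\notin I$, we get for $1/3\le V\le2/3$
$$\frac{dV}{dt}\le a+\frac{2a|\nabla g_-|-|\nabla g_-|^2}{\Delta(\rho_-)}\le2a .$$

Thus the truncation of $V$ to $[1/3,2/3]$ converges as $t\to\infty$. So $V$ eventually stays on one side of $0.4$ or on one side of $0.6$. This is true at every change of kind. Hence there is a fixed kind such that, at every late time in the zone, (4.1) applies with an index of that kind.

*Step 2: the kind is not inward.* Otherwise $Q=(\sigma-\kappa_-)^+\le C|\nabla g|+a$ in the zone. Let $\omega=(r/\rho)^q$ be a monomial in (3.3). Along the motion $\omega'=q\omega(\sigma-\rho^\dagger)$, so
$$\omega|\sigma-\rho^\dagger|\le-\omega'/q+2\omega Q+2\omega(\kappa_--\rho^\dagger)^+ .$$
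The last term vanishes if $q>0$. If $q<0$ it is at most $2|\omega(\rho_-)'/q|\in I$.

Substitute this in (3.3), absorb the terms $2\omega Q$, and integrate. We get $\int|\nabla g|\le C$, and hence $\int Q\le C$, on every late interval spent in the zone. The constant does not depend on the interval. Therefore $r/\rho_-$ is bounded, contradicting $\rho_-\in P_-$.

*Step 3: the kind is not outward.* Otherwise we argue in the same way, with $Q=(\kappa_+-\sigma)^+$ and
$$\omega|\sigma-\rho^\dagger|\le\omega'/q+2\omega Q+2\omega(\rho^\dagger-\kappa_+)^+ .$$
Again $\int Q\le C$. So in the zone neither $\log(r/\rho_+)$ nor $\log(r/\rho_-)$ can decrease by more than $C$. After a late time at which $r>e^{2C}\rho_-$, the radius never leaves the zone and $r/\rho_+$ is bounded away from zero. This contradicts $\rho_+\in P_+$. $\diamond$

## 5 – Existence of a center

A *ball* is a set $B=\{y\in K^d:\ |y-c|\preceq\rho_B\}$ with $0<\rho_B\in K$. Every point of a ball is a center of it, and two balls which meet are nested.

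**Proposition 5.1.** *Let $\mathcal B$ be a chain of balls with $\rho_B\succeq\delta$. Assume that each $B\in\mathcal B$ contains a point $c_B$ with $|c_B'+\nabla F(c_B)|\in\rho_BI$. Then the balls have a common point.*

**Proof:** Suppose they do not. We construct an extension of $K$ which contradicts K2. Fix an ultrafilter on $\mathcal B$ which contains all the sets $\{B:B\subset B_0\}$. The phrase "for most $B$" refers to it.

*Step 1: a minimal manifold.* Let $M\subset K^d$ be a semialgebraic set of least dimension $k$ which meets every ball. Then $k\ge1$.

Partition $M$ according to the coordinate $k$–plane on which its tangent space projects with the largest Jacobian, and then into cells. One piece meets every ball. So we may assume that $M$ is a $C^3$ graph $u\mapsto m(u)$ over an open subset of $K^k$, with bounded partial derivatives $m_i$.

The frontier of $M$ has lower dimension, so it misses some ball. By continuation along segments, for all small $B$ the map $m$ is defined on the whole projection $\hat B$ of $B$, and $m(\hat B)\subset B$.

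By minimality, a semialgebraic subset of $K^k$ of dimension less than $k$ misses some $\hat B$. Applying this to boundaries, every semialgebraic subset of $K^k$ contains some $\hat B$ or misses some $\hat B$.

Let $N(u)$ be a semialgebraic orthonormal frame of the normal space of $M$. For small $B$, projecting $c_B$ on $M$ gives
$$c_B=m(u_B)+N(u_B)z_B,\qquad u_B\in\hat B,\quad|z_B|\preceq\rho_B.$$
Let $u^*,z^*$ be the classes of $(u_B),(z_B)$ in the ultrapower of $K$. Let $L$ be the real closure of $K(u^*)$ in it. Then $L$ has transcendence degree $k$, and its elements are the germs of semialgebraic functions along the chain $(\hat B)$.

We claim that every nonzero $f\in L$ satisfies $f\sim f_0$ for some $f_0\in K$. It is enough to treat polynomials, and we use induction on the degree. Let $f$ be nonconstant, with $\nabla f\sim g_0\ne0$ throughout $\hat B$. For small $B$, $f$ has no zero in $\hat B$. The intermediate value theorem in the direction $g_0$ then forces $f\succ|g_0|\rho_B$ on $\hat B$, and the claim follows.

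Applying the claim to $f\in L$ and to $\nabla f$, and using the mean value theorem, we get
$$\rho_B|\nabla f|\preceq f\quad\text{on }\hat B,\text{ for all small }B. \tag{5.1}$$

*Step 2: the equations along $M$.* Put
$$G(u,z)=F(m+Nz)+\langle\partial_tm,Nz\rangle.$$
Below everything is evaluated at $(u_B,z_B)$, and $\equiv$ means equality modulo $\rho_BI$. Since $N(u_B)$ is bounded, its derivative is integrable. Our assumption therefore reads
$$\nabla F+\partial_tm+\sum_jm_ju_j'+Nz'\equiv0. \tag{5.2}$$
Its normal component is
$$z'+\nabla_zG\equiv0. \tag{5.3}$$

Write $N_i=\partial N/\partial u_i$. By (5.1), $|N_iz|\preceq1$. Differentiating the orthogonality relations gives
$$\langle m_j,N_iz\rangle=-\langle m_{ij},Nz\rangle,\qquad\langle Nz,N_iz\rangle=0.$$
Using these and (5.2), for every $\kappa\in K$,
$$\begin{aligned}\frac{\partial G}{\partial u_i}&=\langle\nabla F,m_i\rangle+\langle\nabla F+\partial_tm,N_iz\rangle+\langle\partial_tm_i,Nz\rangle\\&\equiv\langle\nabla F,m_i\rangle+\langle m_i(u_B)',Nz\rangle-\langle N(z'-\kappa z),N_iz\rangle .\end{aligned}$$
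The middle term is in $\rho_BI$, because $m_i$ is bounded. By (5.2) again,
$$\sum_j\langle m_i,m_j\rangle u_j'+\langle m_i,\partial_tm\rangle+\frac{\partial G}{\partial u_i}\equiv O(|z'-\kappa z|). \tag{5.4}$$

*Step 3: the potential is nearly a function of $u$.* We find an $\alpha\in L$ with the following property. For each $B_1\in\mathcal B$ there is a $\kappa\in K$ such that $f=G+\frac12\kappa|z|^2-\alpha$ satisfies, for most $B$,
$$|z'-\kappa z|\in\rho_{B_1}I,\qquad |f|\le C|z|\,|\nabla_zf|. \tag{5.5}$$

Let $r=|z^*|$. If $r=0$, take $\alpha=G(u,0)$.

If $r\asymp r_0$ for some positive $r_0\in K$, take $\kappa=r_0^\dagger$. The first condition holds because $z_B/r_0$ is bounded and $r_0\preceq\rho_{B_1}$. The second follows from lemma 3.1 over $L$, applied to $G+\frac12\kappa|z|^2$ on a Euclidean ball of radius $Cr_0$, with $\alpha$ the nearest point of $\Xi$.

In the remaining case lemma 2.1 applies to $L$ and $r$. Take $\kappa=\rho_{B_1}^\dagger$, so that the first condition holds. Let $\zeta=\nabla_zG(u^*,z^*)$, and let $\zeta^\perp$ be its component orthogonal to $z^*$. By (3.1) and (3.2) on the sphere of radius $r$, there is a $\xi$ in the real closure of $L(r)$ such that
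$$G(u^*,z^*)-\xi\preceq r|\zeta^\perp|,\qquad\langle\zeta,z^*\rangle-D\xi\preceq r|\zeta^\perp|.$$
Apply lemma 2.1.b first to $D\xi/r^2$, with $f_0=2\beta$, and then to $\xi-\beta r^2$. We get
$$\xi=\alpha+\beta r^2+R,\qquad\alpha,\beta\in L,$$
where $R$ is zero or has an exponent different from $0$ and $2$. Terms with different exponents cannot cancel, so for every $\kappa\in K$,
$$\xi+\tfrac12\kappa r^2-\alpha\ \asymp\ (2\beta+\kappa)r^2+DR\ =\ D\xi+\kappa r^2\ \preceq\ r\,|\zeta+\kappa z^*|.$$
This gives (5.5), with $\alpha$ independent of $B_1$.

*Step 4: the reduced equation.* Let $z(u)$ be any vector over $L$ at which $|f|\le C|z||\nabla_zf|$. Apply (5.1) to $z(u)$ and to $f(u,z(u))$. By the chain rule, for some $B_2$,
$$\rho_{B_2}|\nabla_uf|\preceq|z|\,|\nabla_zf|.$$
Use (2.1) in $L$, with $J=\bigcup_B\{h:h\preceq1/\rho_B\}$, which is proper since $\rho_B\succeq\delta$. It shows that one $B_2$ and one constant serve for all such $z$. This is a first order statement about $u^*$, so it holds at $u_B$ for most $B$.

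Thus $|\nabla_uG-\nabla\alpha|\preceq|\nabla_zf|$ at $(u_B,z_B)$. By (5.3) and (5.5) the right side is in $\rho_{B_1}I$.

Define $\nu\in L^k$ by
$$\sum_j\langle m_i,m_j\rangle\nu_j+\langle m_i,\partial_tm\rangle+\frac{\partial\alpha}{\partial u_i}=0 .$$
The Gram matrix of a graph has a bounded inverse. Hence (5.4) gives, for each $B_1$,
$$|u_B'-\nu(u_B)|\in\rho_{B_1}I\qquad\text{for most }B. \tag{5.6}$$

*Step 5: the contradiction.* Extend the derivation of $K$ to $L$ by $\dot f=\partial_tf+\langle\nabla f,\nu\rangle$.

Let $f\preceq1$, and choose $B_1$ for which (5.1) holds. By (5.6), for most $B$,
$$\dot f(u_B)=f(u_B)'+\langle\nabla f,\nu(u_B)-u_B'\rangle\in I .$$
By step 1, $\dot f\asymp\dot f(u_B)$ for small $B$. So $\dot f$ is bounded by an element of $I$.

Now let $0\ne f\not\asymp1$, and write $f=f_0(1+e)$ with $f_0\in K$ and $e\prec1$. Since $f_0^\dagger\notin I$, we get $\dot f/f\sim f_0^\dagger$. Thus $f>\mathbb R$ implies $\dot f>0$. Also, a nonzero element which is infinite or infinitesimal is not a constant, so the constants of $L$ are $\mathbb R$. As $k\ge1$, this contradicts K2. $\diamond$

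**Proof of Theorem 1.3:** Suppose that no such $c$ exists. Let $\mathcal B$ consist of all balls with center $c$ and radius $\rho$ for which $|x-c|=O(\rho)$. This is a nonempty chain, its radii are $\succ\delta$, and by corollary 3.4 it satisfies the assumption of proposition 5.1. Let $c$ be a common point of its balls.

By proposition 4.1 and corollary 3.4, there is a $\rho\in K$ such that $(x-c)/\rho\to y\ne0$. Put $c_1=c+\rho y$, so that $|x-c_1|=o(\rho)$. By proposition 4.1, $|x-c_1|=O(\rho_1)$ for some $\rho_1\prec\rho$. The ball with center $c_1$ and radius $\rho_1$ belongs to $\mathcal B$ and does not contain $c$, a contradiction. $\diamond$

**Proof of Corollary 1.4:** Take $c\in K^d$ with $|x-c|=O(e^{-t^2})$. Let $P$ be a polynomial, and let $P_j$ be its successive derivatives along $-\nabla F$, with $P_0=P$. The ideal they generate is generated by some $P_0,\dots,P_m$.

Hence the vector $(P_j(x(t)))_{j\le m}$ solves a linear equation with bounded coefficients. It is identically zero, or its norm is eventually at least $e^{-Ct}$. In the second case there is a fixed $j$ with $|P_j(c)|\ge e^{-2Ct}$, so $P_j(x(t))\ne0$ for large $t$. By Rolle's theorem and analyticity, $P(x(t))$ has finitely many zeros. $\diamond$

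## 6 – Comparison of the process with the flow

Assume A1–A3 and fix $1<b<\min(2,1+\eta/2)$. We compare two vector fields.

The first is $f_0=-\nabla F$. The second, for a given sequence of inputs, is the field $f_1(t,y)$ whose solutions are the linear interpolations of the orbits of (1.1):
$$f_1\big(t,\,x-(t-t_n)H(x,V_n)\big)=-H(x,V_n),\qquad t_n\le t<t_{n+1}.$$
On each bounded set $f_1$ is well defined for large $t$. There it differs from $-H(\cdot,V_n)$ by $O(\varepsilon_n)$ in $C^1$, and its derivative is uniformly Lipschitz. In this section $D$ is the derivative in space.

**Definition.** *Let $x(t)$ be a bounded Lipschitz curve and put $B=Df(t,x)+D^2F(x)$. The field $f$ fits $x$ if there are locally Lipschitz functions $w(t)$ and $S(t)$, both $O(t^{-b})$, such that*
$$(x+w)'=f(t,x)+Bw+O(t^{-1-b}),\qquad S'=B+O(t^{-b}).$$

**Lemma 6.1.**

a. *For each initial point, almost surely on the event that the orbit is bounded, $f_0$ and $f_1$ fit its interpolation.*

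b. *For each bounded flow line, almost surely $f_0$ and $f_1$ fit it.*

**Proof:** Let $x$ be the curve. Let $\zeta_n$ and $B_n$ be the value and the derivative of $\nabla F-H(\cdot,V_n)$ at $x(t_n)$. These are martingale differences, and by stopping at the exit from a large ball we may assume they are bounded.

By A2, $\sum_{i\ge n}\varepsilon_i^2=O(t_n^{-2-\eta})$. Doob's inequality and the Borel–Cantelli lemma along $t=2^j$ show that almost surely
$$w_n=-\sum_{i\ge n}\varepsilon_i\zeta_i=O(t_n^{-b}),\qquad S_n=-\sum_{i\ge n}\varepsilon_iB_i=O(t_n^{-b}).$$
Interpolate these sequences linearly, and note that $\varepsilon_n=O(t_n^{-1-b})$. In case (a), $f_0$ fits with the pair $(-w,0)$ and $f_1$ fits with $(0,S)$.

In case (b), $f_0$ fits with $(0,0)$. Since $x$ is deterministic, the terms $\varepsilon_iB_iw_{i+1}$ are reversed martingale differences. Their variances for $i\ge n$ sum to $O(t_n^{-4-2\eta})$. As before,
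$$\tilde w_n=-\sum_{i\ge n}\varepsilon_iB_iw_{i+1}=O(t_n^{-2b}),$$
and $f_1$ fits with $(w+\tilde w,S)$. $\diamond$

**Lemma 6.2.** *Let $A$ be a symmetric matrix over $K$, and let $w=O(t^{-b})$ be continuous. There is a $C^1$ function $e=O(t^{-b})$ such that $e'+Ae=-Aw+O(t^{-1-b})$.*

**Proof:** Diagonalize $A$ by an orthogonal matrix over $K$. The derivative of this matrix is $o(1/t)$, so it is enough to treat a scalar $A=\lambda$. If $\lambda\preceq1/t$, take $e=0$. Otherwise put
$$e(t)=-\int_{T}^t\exp\Big(-\int_s^t\lambda\Big)\lambda(s)w(s)\,ds,$$
with $T$ finite if $\lambda>0$ and $T=\infty$ if $\lambda<0$. Since $\lambda\succ1/t$, l'Hôpital's rule gives $e=O(t^{-b})$. $\diamond$

**Lemma 6.3.** *If $f_0$ fits $x$, then $x$ converges. Moreover, $D^2F(x(t))=A(t)+O(t^{-s})$ for some $s>1$ and some bounded symmetric matrix $A$ over $K$.*

**Proof:** The first part is the usual Łojasiewicz argument (compare [T]). The curve $x_0=x+w$ satisfies $x_0'=-\nabla F(x_0)+O(t^{-b})$. Put $\phi=|\nabla F(x_0)|+t^{-b}$. For large $C_1$, the function $F(x_0)+C_1t^{1-2b}$ has derivative at most $-\phi^2/C$. Subtract its limit and call the result $\mathcal E>0$.

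By the Łojasiewicz inequality on a compact set, $\mathcal E^\theta\le C\phi$ for large $t$, if $\theta<1$ is close enough to $1$. Hence
$$-\mathcal E'\ge\mathcal E^{2\theta}/C,\qquad-(\mathcal E^{1-\theta})'\ge|x_0'|/C.$$
So $x$ converges to a point $p$, and $|x-p|$ is bounded by a negative power of $t$. We may therefore replace $F$ by a Taylor polynomial at $p$, at the cost of $O(t^{-1-b})$ in $\nabla F$ and $D^2F$.

Suppose that $|x-c|=O(t^{-s})$ for some $c\in K^d$ and $0\le s\le1$. This holds for $c=p$ and $s=0$. Apply lemma 6.2 with $A=D^2F(c)$, and put $\tilde x=x+w+e$. Then
$$\tilde x'+\nabla F(\tilde x)=e'+A(w+e)+O(t^{-s-b})=O(t^{-s-b}).$$
Let $s_1=s+(b-1)/2<b$. Theorem 1.3 applies to $\tilde x$ with $\delta=t^{-s_1}$ and $a=Ct^{-(b+1)/2}$. It gives $c_1\in K^d$ with $|x-c_1|=O(t^{-s_1})$. After finitely many repetitions the exponent exceeds $1$, and we take $A=D^2F(c)$ for the last $c$. $\diamond$

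The next lemma is a version of the volume lemma of Bowen and Ruelle ([BR]). Given $x$ and $\beta>1$, let $U_i(T_0,T,\lambda)$ be the set of positions at time $T_0$ of the solutions of $y'=f_i(t,y)$ which satisfy
$$|y(t)-x(t)|\le\lambda t^{-\beta}\qquad\text{on }[T_0,T].$$

**Lemma 6.4.** *If $f_0$ and $f_1$ fit $x$, there is a rational $\beta>1$ with the following property. For every large $T_0$ there is a $C$ such that*
$$\mathrm{vol}\,U_i(T_0,T,1)\le C\,\mathrm{vol}\,U_j(T_0,T,\tfrac12)\qquad\text{for all }T>T_0,\ \ i,j\in\{0,1\}.$$

**Proof:** Take $A$ and $s$ from lemma 6.3. Let $\lambda_l\in K$ be the eigenvalues of $A$, and let $\Omega$ be an orthogonal matrix over $K$ which diagonalizes it. Each $t\lambda_l$ has a limit in $[-\infty,\infty]$. Choose a rational $\beta\in(1,\min(s,b))$ different from these limits.

For either field, substitute $y=x+w+(\mathrm{Id}+S)\xi$. By the definition of fitting and Taylor's formula,
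$$\xi'=-A\xi-Aw+R_0(t,\xi),$$
where $R_0(t,0)=O(t^{-1-b})$, and $DR_0=O(t^{-\beta})$ for $\xi=O(t^{-\beta})$.

Take $e$ from lemma 6.2 and put $z=t^\beta\Omega^{T}(\xi-e)$. Then
$$z'=Mz+R(t,z),\qquad M=\mathrm{diag}(\beta/t-\lambda_l),$$
where $R=o(1/t)$ and $|DR|\le a$ on bounded sets of $z$. The matrix $M$ is the same for both fields. Its diagonal entries have constant signs and are at least $1/(Ct)$ in absolute value. Split $z=(z^+,z^-)$ and $M=(M^+,M^-)$ according to these signs.

Fix a box $Q=\{|z^+|\le\lambda,\ |z^-|\le\lambda\}$. At late times solutions cross $|z^-|=\lambda$ inward and $|z^+|=\lambda$ outward. For the difference $\Delta z$ of two solutions in $Q$, the inequality $|\Delta z^-|\le|\Delta z^+|$ persists, and while it holds $|\Delta z^+|$ increases.

Fix $z^-(T_0)$ and consider the map $z^+(T_0)\mapsto z^+(T)$ on the solutions which remain in $Q$. It is injective. It also covers the open ball of radius $\lambda$: if we stop solutions when they exit, we get a continuous map of the closed ball to itself which fixes the boundary. By the cone inequality, the logarithm of its Jacobian is $\int_{T_0}^T(\mathrm{tr}\,M^++O(a))\,dt$.

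Hence the volume of the initial points which remain in $Q$ is comparable to
$$\exp\Big(-\int_{T_0}^T\mathrm{tr}\,M^+\,dt\Big),$$
uniformly in $T$. Each tube in the statement lies between two such boxes, which proves the lemma. $\diamond$

**Proposition 6.5.** *Fix the inputs and let $\{i,j\}=\{0,1\}$. Let $\Sigma$ be a set of initial points of positive measure, whose $f_i$–orbits are fitted by both fields. Then at some time $t_N$ there is a set of positive measure, each of whose $f_j$–orbits stays within $O(1/t)$ of an orbit from $\Sigma$.*

**Proof:** There are countably many choices of $\beta$, of $T_0=t_N$, of an integer $C$ in lemma 6.4, and of an integer bound for the orbit. We may therefore assume that one choice serves for all of $\Sigma$. By A3, or because the flow consists of diffeomorphisms, the positions at time $T_0$ contain a compact set $\Sigma_0$ of positive measure.

Given $T$, select a maximal family of orbits from $\Sigma_0$ such that any two are more than $t^{-\beta}$ apart at some $t\in[T_0,T]$. Their sets $U_i(T_0,T,1)$ cover $\Sigma_0$, and their sets $U_j(T_0,T,\frac12)$ are disjoint.

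By lemma 6.4, the union of the sets $U_j(T_0,T,\frac12)$ over all orbits from $\Sigma_0$ has volume at least $\mathrm{vol}(\Sigma_0)/C$. These unions are compact and decrease with $T$, so their intersection has positive measure. By compactness of $\Sigma_0$, the $f_j$–orbit of each point of the intersection stays forever within $t^{-\beta}/2$ of a single orbit from $\Sigma_0$. $\diamond$

**Proof of Theorem 1.1:** By Fubini's theorem, for almost every sequence of inputs both parts of lemma 6.1 hold for almost every initial point. Fix such a sequence. By lemma 6.3, almost every bounded orbit converges.

For (a), we may assume that $Z$ is Borel. Let $\Sigma$ be the set of initial points whose orbits are bounded, but for which there are no $y\notin Z$ and $N$ as required. This set is coanalytic, hence measurable. If it had positive measure, proposition 6.5 with $i=1$ would give a set of points $y$ of positive measure, each following an orbit from $\Sigma$. One of them lies outside $Z$, which is a contradiction. Since $X_1$ has a density, (a) follows.

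Part (b) is (a) with $Z=\mathrm{Bas}(E)$.

For (c), apply proposition 6.5 with $i=0$ to the points of $\mathrm{Bas}(E)$ whose flow lines are fitted by both fields. We get a set of positions at time $t_N$, of positive measure, from which the process converges to a point of $E$. The first $N-1$ updates are onto and map null sets to null sets. So the preimage of this set has positive measure, and by A4 it has positive probability. $\diamond$

## 7 – Sharpness of the exponent

**Proof of Theorem 1.2:** For $\gamma>3/4$ this is theorem 1.1. For $\gamma\le3/4$ we use a cubic singularity. The phenomenon is that of [Ka], and we include a short proof for our setting.

Let $d=1$, $F(x)=\frac13\sin^3x$ and $H(x,v)=F'(x)+v$, where $V_n=\pm1$ with equal probabilities. Let $X_1$ be Gaussian. Since $|F''|\le1$, assumptions A1, A3 and A4 hold. The basin of $0$ contains $(0,\pi/2)$. We show that $\mathbb P(X_n\to0)=0$.

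On $[-1,1]$ we have $F'(x)\ge x^2/3$. Put $s_n=n^{1/2-\gamma}$. Since $\gamma\le3/4$, we have $t_{2n}-t_n\ge1/(Cs_n)$. For $i\ge n$ let
$$Y_i=X_i+\sum_{n\le j<i}\varepsilon_jV_j,\qquad\text{so that}\qquad Y_{i+1}=Y_i-\varepsilon_iF'(X_i).$$
By Kolmogorov's inequality, with conditional probability at least $1/2$ given the past $\mathcal F_n$, we have $|Y_i-X_i|\le C_1s_n$ for all $i\ge n$.

Suppose that on this event $C_2s_n<X_i\le1$ for all $n\le i\le2n$, where $C_2>C_1$. Then $0<Y_i\le2X_i$, hence $1/Y_{i+1}\ge1/Y_i+\varepsilon_i/12$. It follows that $Y_{2n}\le12Cs_n$, which is impossible if $C_2$ is large.

Thus, with conditional probability at least $1/2$, there is a first time $\tau\in[n,2n]$ at which $X_\tau\le C_2s_n$ or $X_\tau>1$. By the central limit theorem, $\sum_{j\ge\tau}\varepsilon_jV_j>C_2s_n$ with conditional probability at least $c>0$, for large $n$. In that case, since $F'\ge0$ on $[-1,1]$, the orbit leaves $[-1,1]$ or has a negative limit.

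Let $A_m$ be the event that $X_i\to0$ and $|X_i|\le1$ for all $i\ge m$. We have shown that $\mathbb P(A_m|\mathcal F_n)\le1-c/2$ for all large $n$. By Lévy's 0–1 law, $\mathbb P(A_m)=0$ for every $m$. $\diamond$

## 8 – Concluding remarks

For analytic Lyapunov systems satisfying A1–A4, the question of which critical points can trap the process is now a question about the gradient flow alone. In the example of the introduction, under A1–A3, almost every bounded orbit converges to a global minimizer.

The sharpness in theorem 1.2 concerns the equivalence. For $\gamma\le3/4$ the example shows that noise can destroy a trap of the flow, so part (c) of theorem 1.1 fails. We have not determined for which smaller $\gamma$ part (b) alone remains true.

Theorem 1.3 and corollary 1.4 are proved for polynomials. Analytic functions enter only through a Taylor polynomial, which is enough because section 6 needs only polynomial precision. We do not claim non–oscillation with respect to analytic sets. The proofs also use finite dimension in an essential way, so they do not cover the Banach space setting of [M].
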